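# St. Petersburg portfolio games with dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Györfi and Kevei studied the log-optimal portfolio of cash and $d$ independent fair St. Petersburg games. We determine how far its growth rate can be raised if the games of a round keep their distributions but may depend on each other. For every $d\ge2$ we construct an explicit coupling whose growth rate is the largest among all exchangeable couplings. No other coupling exceeds this rate by more than $O((d\log d)^{-2})$, and none exceeds it for $d\le4$. For $d\ge 3$ the optimal portfolio of our coupling never loses money. Its advantage over independent games has exact order $1/\log d$, and the uniform portfolio of pairwise independent games gains nothing at this order. We also prove a bound for arbitrary positive returns with integrable logarithms: dependence can multiply the expected excess growth rate of the uniform portfolio by at most $1/(1-(1-1/d)^{d-1})$. This constant is best possible for every $d\ge2$.

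## 1 Constantly rebalanced portfolio of dependent games

An investor divides her capital among $d\ge2$ games and cash, and restores the same proportions $\mathbf b=(b_1,\dots,b_{d+1})$ before every round. The $b_i$ are nonnegative and add up to 1. A unit placed in game $i$ returns $R_i>0$, where $\mathbb E|\ln R_i|<\infty$. The rounds are independent repetitions of $\mathbf R=(R_1,\dots,R_d)$, but the components of $\mathbf R$ may be dependent. The asymptotic average growth rate is

$$W(\mathbf b,\mathbf R)=\mathbb E\log_2\Big(\sum_{i=1}^d b_iR_i+b_{d+1}\Big),$$

and its maximum $W^*(\mathbf R)$ is attained by a log-optimal portfolio (cf. Kelly [9] and Breiman [3]). We call $(1/d,\dots,1/d,0)$ the uniform portfolio. If $\mathbf R$ is exchangeable, then by concavity some log-optimal portfolio has the form $(x/d,\dots,x/d,1-x)$.

A game is *fair* if $\mathbb E\log_2R_i=0$. Györfi and Kevei [7] observed that rebalancing between independent fair games produces positive growth, and they evaluated this growth for St. Petersburg games. We ask how much more the same games can give under another joint distribution. This section gives a bound for general games, and Section 2 treats the St. Petersburg case.

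Let $\mathbf R^\perp$ have independent components with the same marginals as $\mathbf R$. The expected excess growth rate of the uniform portfolio (cf. Campbell and Wong [4]) is

$$\Gamma(\mathbf R)=\mathbb E\log_2\Big(\frac1d\sum_{i=1}^dR_i\Big)-\frac1d\sum_{i=1}^d\mathbb E\log_2R_i .$$

For fair games it is simply the growth rate of that portfolio.

The closest general comparison is the correlation gap $e/(e-1)$ of Agrawal, Ding, Saberi and Ye [1] for nonnegative monotone submodular functions. Applied here, it measures growth from the smallest possible log-return rather than from the expected one, so it does not bound $\Gamma(\mathbf R)/\Gamma(\mathbf R^\perp)$. The decoupling inequality of Makarychev and Sviridenko [10] contains a Poisson factor that can vanish, which makes it void for the logarithm.

Put

$$\theta_d=(1-1/d)^{d-1},\qquad K_d=\frac1{1-\theta_d}.$$

Thus $K_2=2$, $K_3=9/5$ and $K_d\to e/(e-1)$. The next lemma is Schur's inequality when $d=3$, and it belongs to a well-studied family of inequalities between means (cf. Wen and Wang [13], and Wen, Cheng and Gao [12]). We claim no novelty for it, but include a proof.

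**Lemma 1.** *For $y_1,\dots,y_d\ge0$,*

$$\Big(\frac1d\sum_{i=1}^d y_i\Big)^d\le\frac{\theta_d}d\sum_{i=1}^d y_i^d+(1-\theta_d)\prod_{i=1}^d y_i. \tag{1}$$

*Proof.* Let $p_k$ be the average of the $y_i^k$, and let $e_k$ be the average of the products of $k$ distinct coordinates. We show that

$$F_{d,k}:=\theta_dp_k+(1-\theta_d)e_k-p_1^k\ge0,\qquad 1\le k\le d,$$

by induction on $d$ and, for fixed $d$, on $k$. Clearly $F_{d,1}=0$. For $k\ge2$ the derivative of $F_{d,k}$ in the direction $(1,\dots,1)$ is $kF_{d,k-1}\ge0$, so we may assume that $y_d=0$.

Let primes denote the means of $y_1,\dots,y_{d-1}$, and put $r=1-1/d$. For $k=d$ we have $F_{d,d}=r^d(p_d'-(p_1')^d)\ge0$. For $2\le k<d$,

$$F_{d,k}=r^d(p_k'-e_k')+\big[r^d+(1-\theta_d)(1-k/d)\big]e_k'-r^k(p_1')^k .$$

Here $p_k'\ge e_k'$ by the arithmetic-geometric mean inequality, and $r^{d-k}\ge r^{d-2}\ge\theta_{d-1}$. The bracket is linear in $k$ and equals $r^k$ at $k=1$ and at $k=d$, so it is at least $r^k$ in between. Hence $F_{d,k}\ge r^kF_{d-1,k}\ge0$. ∎

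**Theorem 1.** *Let $d\ge2$, $R_i>0$ and $\mathbb E|\ln R_i|<\infty$.*

*(i) We have $\Gamma(\mathbf R)\le K_d\,\Gamma(\mathbf R^\perp)$. The constant is best possible for every $d$, even among exchangeable fair games.*

*(ii) If the games are exchangeable and fair, then $W^*(\mathbf R)\le K_dW^*(\mathbf R^\perp)$. The best constant in this inequality is 2 for $d=2$, and it lies between $1/(1-(1-1/d)^d)$ and $K_d$ for every $d$. In particular, it tends to $e/(e-1)$.*

*Proof.* Denote the averages of the components of $\mathbf R$ and $\mathbf R^\perp$ by $\bar R$ and $\bar R^\perp$. For $s>0$ put $Y_i=e^{-sR_i/d}$. The arithmetic-geometric mean inequality, Jensen's inequality and (1) give

$$\mathbb Ee^{-s\bar R^\perp}=\prod_i\mathbb EY_i\le\mathbb E\Big(\frac1d\sum_i Y_i\Big)^d\le\frac{\theta_d}d\sum_i\mathbb Ee^{-sR_i}+(1-\theta_d)\,\mathbb Ee^{-s\bar R}. \tag{2}$$

We use the formula $\ln z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$. Its integrand has constant sign for fixed $z$, so Fubini's theorem applies. Therefore (2) implies

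$$\mathbb E\ln\bar R^\perp\ge\frac{\theta_d}d\sum_i\mathbb E\ln R_i+(1-\theta_d)\,\mathbb E\ln\bar R,$$

which is the inequality in (i).

For (ii), let $\mathbf b=(x/d,\dots,x/d,1-x)$ be log-optimal for $\mathbf R$, and apply (i) to the returns $1-x+xR_i$. Their common expected $\log_2$-return $w$ is nonnegative by concavity. Thus

$$W(\mathbf b,\mathbf R)\le K_dW(\mathbf b,\mathbf R^\perp)-(K_d-1)w\le K_dW^*(\mathbf R^\perp).$$

Concerning sharpness, let one uniformly chosen game return $2^{(d-1)L}$ and let all the others return $2^{-L}$. These games are exchangeable and fair. The $\log_2$ of an average of $d$ positive numbers is within $\log_2 d$ of the $\log_2$ of the largest one. So, as $L\to\infty$,

$$\Gamma(\mathbf R)=(d-1)L+O(1),\qquad\Gamma(\mathbf R^\perp)=(1-\theta_d)(d-1)L+O(1),$$

while $W^*(\mathbf R^\perp)\le(1-(1-1/d)^d)(d-1)L$. This proves both general lower bounds on the constants.

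Finally, for $d=2$ let $R_1=1/R_2=e^{\pm\varepsilon}$, with a symmetric random sign. Then $W^*(\mathbf R)\ge\log_2\cosh\varepsilon$. Under independence the portfolio $(b,b,1-2b)$ has growth rate $(b-b^2)\varepsilon^2/\ln2+O(\varepsilon^3)$, uniformly in $0\le b\le1/2$. Hence $W^*(\mathbf R)/W^*(\mathbf R^\perp)\to2$ as $\varepsilon\to0$. ∎

## 2 Coupled St. Petersburg games

### 2.1 Independent St. Petersburg games

The St. Petersburg payoff $X$ has distribution $\mathbb P\{X=2^k\}=2^{-k}$, $k\ge1$, and the return $X/4$ is fair. A *coupling* is a vector $\mathbf X=(X_1,\dots,X_d)$ whose components all have this distribution. The corresponding return vector is $\mathbf X/4$.

Let $W_d^*$ be the optimal growth rate for the independent coupling. Györfi and Kevei [7] proved that the uniform portfolio is then optimal for $d\ge3$, that $W_d^*=\log_2\log_2d-2+o(1)$, and that

$$W_d^*\le\log_2\log_2d-2+\frac{\log_2\log_2d+4}{\ln2\,\log_2d}. \tag{3}$$

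They sharpened the asymptotics in [8]. The benefit of pooling independent games was also studied by Csörgő and Simons [6] and by Chen, Hu, Wang and Zou [5].

The proof of (3) uses only a truncated mean and a union bound, so it covers the uniform portfolio under every coupling. This suggests looking for the coupling that is extremal in (3).

For distributions with a monotone density, Wang and Wang [11] found the coupling with the least variable sum. In it, either one variable is large and the others are small, or the sum equals a fixed constant. Bernard, Jiang and Wang [2] derived a bound of this shape for general distributions, which is attained under a mixability condition. Our extremal sum has the shape suggested by these papers, and (5) below is a bound of the same kind. Their results do not show that it is attained here, since the St. Petersburg distribution has no density and its atoms are exponentially far apart. The main work is to construct the coupling.

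### 2.2 Portfolio game with two, three or four dependent components

The first cases of the construction can be written down directly. In each of them the listed payoffs are assigned to the games in uniformly random order.

- For $d=2$, take $(2^k,2)$ with probability $2\cdot2^{-k}$, $k\ge2$.
- For $d=3$, take $(4,4,4)$ with probability $1/4$, and $(2^k,2,2)$ with probability $3\cdot2^{-k}$, $k\ge3$.
- For $d=4$, take $(8,4,4,2)$ with probability $1/2$, and $(2^k,2,2,2)$ with probability $4\cdot2^{-k}$, $k\ge4$.

Every component has the St. Petersburg distribution. For $d=3$ the total payoff is always at least 12. So three games of zero growth rate combine into a portfolio that never loses.

### 2.3 The best possible total payoff

It is convenient to work with $Z=X/2-1$, which takes the values $0,1,3,7,\dots$. Put $g(s)=\mathbb E\min(Z,s)$ for $s\ge0$. This function is concave, and its slope on $[2^k-1,2^{k+1}-1]$ is $2^{-k-1}$, $k\ge0$. Consequently

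$$g(2^k-1)=k/2,\qquad g(2s+1)=g(s)+1/2,\qquad g(s)\le s/2, \tag{4}$$

and $s/g(s)$ is nondecreasing and tends to infinity.

For real $\lambda>0$ put $H_\lambda(s)=\min(s,\lambda g(s))$. Take any coupling, write $Z_i=X_i/2-1$, and let $w_i\ge0$ with $\sum_i w_i=d$. The function $\min(\cdot,s)$ is subadditive, concave and at most $s$. Therefore

$$\mathbb E\min\Big(\sum_iw_iZ_i,\,s\Big)\le\min\Big(s,\ \sum_i\mathbb E\min(w_iZ,s)\Big)\le H_d(s). \tag{5}$$

We now define an integer variable that attains this bound at all integers $s$. The construction will need it for noninteger parameters too. For $0<u<1$ and $v=1-u$, let

$$q_\lambda=\max\{2^k-1:\ k\in\mathbb Z_{\ge0},\ k=0\text{ or }2^ku\le\lambda\},$$

$$h_\lambda=\max\{m\in\mathbb Z_{\ge0}:\ m\le\lambda g(m)+v\},$$

$$T_\lambda=\max(q_\lambda,h_\lambda),\qquad c_\lambda=T_\lambda-2T_{\lambda/2}.$$

By the slopes and the concavity of $g$, for integers $m\ge1$ we have

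$$q_\lambda\ge m\iff u\le\lambda(g(m)-g(m-1)),\qquad h_\lambda\ge m\iff m\le\lambda g(m)+v. \tag{6}$$

In particular, $T_\lambda$ is nondecreasing in $\lambda$ and vanishes for $\lambda<2u$. Also $q_\lambda\le2q_{\lambda/2}+1$, with equality if $q_\lambda\ge1$.

**Lemma 2.** *If $u$ is uniformly distributed on $(0,1)$, then $\mathbb E\min(T_\lambda,s)=H_\lambda(s)$ for all integers $s\ge0$, and $\mathbb Ec_\lambda=\lambda/2$.*

*Proof.* By (6),

$$\mathbb P\{T_\lambda\ge m\}=\min\big(1,\ \lambda g(m)-H_\lambda(m-1)\big).$$

We claim that this equals $H_\lambda(m)-H_\lambda(m-1)$. That is clear if $H_\lambda(m-1)=m-1$. Otherwise $\lambda g(m-1)<m-1$, so concavity gives $\lambda(g(m)-g(m-1))<1$, and both expressions equal this last quantity. Summation over $1\le m\le s$ proves the first statement.

Choose an integer $s$ with $\lambda g(s)<s-1$. Then $h_{\lambda/2}\le h_\lambda<s$ for all $u$, and

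$$c_\lambda=\min(T_\lambda,2s+1)-2\min(T_{\lambda/2},s).$$

Indeed, if $T_{\lambda/2}\le s$, then neither truncation has any effect. If $T_{\lambda/2}>s$, then $T_\lambda=q_\lambda=2T_{\lambda/2}+1$, and both sides equal 1. Taking expectations, we get $\mathbb Ec_\lambda=\lambda g(2s+1)-\lambda g(s)=\lambda/2$. ∎

### 2.4 Portfolio game with any number of dependent components

The idea is to use one value of $u$ for all the parameters $d,d/2,d/4,\dots$, and to let exactly $c_{d/2^r}$ games pay more than $2^{r+1}$. Lemma 2 says that these counts have the right expectations. The next proposition says that they are consistent with each other.

**Proposition 1.** *For every $0<u<1$ we have $c_\lambda\le c_{2\lambda}$ for all real $\lambda>0$, and $c_d\le d$ for all integers $d\ge2$.*

*Proof.* Write

$$a=T_{\lambda/2},\qquad m=T_\lambda,\qquad c=m-2a,\qquad M=2m+c.$$

The first claim means that $T_{2\lambda}\ge M$. The second claim concerns $\lambda=d$ and is trivial if $c\le2$.

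*Step 1: the easy cases.* If $m=0$, then $a=c=M=0$. If $m=q_\lambda\ge1$, then $m=2q_{\lambda/2}+1\le2a+1$, so $c\le1$ and $T_{2\lambda}\ge q_{2\lambda}=2m+1\ge M$.

We may therefore assume that $m=h_\lambda>q_\lambda$. Since also $h_{\lambda/2}\le a$, (6) gives

$$\lambda g(m)\ge m-v,\qquad\lambda g(a+1)<2(a+1-v). \tag{7}$$

Moreover $\lambda>2$. Otherwise $\lambda g(m-1)\le m-1$ by (4), and $q_\lambda<m$ would give $\lambda g(m)<m-1+u=m-v$.

It follows that $2\lambda g(2m+1)=2\lambda g(m)+\lambda\ge2m+1-v$. Thus $T_{2\lambda}\ge2m+1$, which settles the case $c\le1$. From now on $c\ge2$. For the first claim it suffices to prove that

$$2\lambda g(M)\ge M-v. \tag{8}$$

*Step 2: an upper bound on $c$.* Define $k\ge1$ by $2^k\le a+2<2^{k+1}$, and put $p=\lambda2^{-k-2}$. By (7) we have $\lambda<2(a+1)/g(a+1)$. The monotonicity of $s/g(s)$ then gives

$$\lambda<4\ \ (a=0),\qquad\lambda<\tfrac{16}3\ \ (a=1),\qquad\lambda<\tfrac{96}{11}\ \ (k=2),\qquad p<\tfrac2{k+1}\le\tfrac12\ \ (k\ge3). \tag{9}$$

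To the right of $2a+3$ the slope of $\lambda g$ is at most $p$. So for $c\ge3$,

$$m-v\le\lambda g(2a+3)+p(c-3)<2(a+1-v)+\lambda/2+p(c-3),$$

that is,

$$(c-3)(1-p)<\lambda/2-1-v. \tag{10}$$

Suppose that $\lambda=d$ is an integer. By (9), either $p\le1/2$, or $a=1$ and $d=5$. If $p\le1/2$ and $c\ge3$, then (10) yields $c<d+1$. If $a=1$ and $d=5$, then (7) gives $v<1/8$. Hence $5g(8)+v<8$, so $m\le7$ and $c\le5$. The second claim is proved.

*Step 3: proof of (8) for $a\ge2$.* Suppose that the slope of $\lambda g$ on $[m,m+(c-1)/2]$ is at least $\delta$. By (4) and (7),

$$2\lambda g(M)=2\lambda g\Big(m+\frac{c-1}2\Big)+\lambda\ge2m-2v+(c-1)\delta+\lambda.$$

So it is enough to have

$$(c-1)(1-\delta)\le\lambda-1-v. \tag{11}$$

If $c=2$, then $h_\lambda\ge6$. Hence $\lambda>5/g(6)>3$, and (11) holds with $\delta=0$.

If $c\ge3$, then $h_\lambda\ge7$, and hence $\lambda>6/g(7)=4$. By (9) we have $p<6/11$, so (10) gives $c<3+\frac65\,2^{k+1}$. As $a\le2^{k+1}-3$,

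$$m+\frac{c-1}2=2a+\frac{3c-1}2<2^{k+3}-1.$$

We can therefore take $\delta=p/2$. Using (10) and $1-p/2\ge1-p$, we obtain

$$\lambda-1-v-(c-1)\Big(1-\frac p2\Big)\ge\lambda-1-\Big(2+\frac{\lambda/2-1}{1-p}\Big)\Big(1-\frac p2\Big)=\frac{(\lambda-4)(2-3p)+2p(1-2p)}{4(1-p)}.$$

The numerator is positive for $p\le1/2$. If $1/2<p<6/11$, then $\lambda=2^{k+2}p>8$, and the numerator exceeds $16/11-12/121$. This proves (11).

*Step 4: proof of (8) for $a\le1$.* If $a=0$, then (7) gives $\lambda g(5)+v<5(1-v)+v<5$, so $m\le4$. If $a=1$, then it gives $\lambda g(9)+v<\frac{13}3(2-v)+v<9$, so $m\le8$. Eight pairs $(a,m)$ remain, and each of them satisfies

$$(m-a-1)\big(2g(M)-g(m)\big)\ge(m-a)\big(2g(m)-g(a+1)\big), \tag{12}$$

as the following exact values show.

| $(a,m)$ | (0,2) | (0,3) | (0,4) | (1,4) | (1,5) | (1,6) | (1,7) | (1,8) |
|---|---|---|---|---|---|---|---|---|
| $M$ | 6 | 9 | 12 | 10 | 13 | 16 | 19 | 22 |
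| $32\times$ left side | 64 | 144 | 240 | 144 | 240 | 344 | 440 | 552 |
| $32\times$ right side | 64 | 144 | 224 | 144 | 224 | 320 | 432 | 532 |

Eliminating $v$ from (7) gives $\lambda(2g(m)-g(a+1))>2(m-a-1)$. By (12),

$$\lambda\big(2g(M)-g(m)\big)>2(m-a)=M-m.$$

Adding the first inequality of (7), we arrive at (8). ∎

Let $t$ be the largest solution of $t=d\,g(t)$, and put $n=\lfloor t\rfloor$. For uniformly distributed $u$, Lemma 2 shows that $T=T_d$ has the distribution

$$\mathbb P\{T\ge m\}=\begin{cases}1,&m\le n,\\ d\,g(n+1)-n,&m=n+1,\\ d\,\mathbb P\{Z\ge m\},&m\ge n+2.\end{cases} \tag{13}$$

Define

$$\overline W_d=\mathbb E\log_2\frac{T+d}{2d}.$$

**Theorem 2.** *Let $d\ge2$.*

*(i) There is an exchangeable coupling with total payoff $2(T+d)$. For this coupling the uniform portfolio is log-optimal and has growth rate $\overline W_d$. If $d\ge3$, its return is at least 1 in every round.*

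*(ii) Every exchangeable coupling satisfies $W^*(\mathbf X/4)\le\overline W_d$.*

*(iii) Every coupling satisfies*

$$W^*(\mathbf X/4)\le\overline W_d+\frac1{8(n+d)^2\ln2}.$$

*The last term can be omitted if $t$ is an integer, in particular for $d=2,3,4$.*

*Proof.* Let $u$ be uniform, and put $C_r=c_{d/2^r}$ for $r\ge0$. These numbers vanish for large $r$, so Proposition 1 gives

$$d\ge C_0\ge C_1\ge\dots\ge0.$$

Let $J_i=\#\{r\ge0:C_r\ge i\}$ for $1\le i\le d$. Take a uniformly random permutation $\pi$ of $\{1,\dots,d\}$, independent of $u$, and set

$$X_i=2^{1+J_{\pi(i)}}.$$

This vector is exchangeable, and exactly $C_r$ of its components exceed $2^{r+1}$. By Lemma 2, $\mathbb P\{X_i>2^{r+1}\}=\mathbb EC_r/d=2^{-r-1}$, so it is a coupling. The sum telescopes:

$$\sum_{i=1}^dZ_i=\sum_{i=1}^d(2^{J_i}-1)=\sum_{r\ge0}2^rC_r=\sum_{r\ge0}\big(2^rT_{d/2^r}-2^{r+1}T_{d/2^{r+1}}\big)=T.$$

The uniform portfolio returns $V=(T+d)/(2d)$. For $d\ge3$ we have $g(d)\ge1$, so $T\ge n\ge d$ and $V\ge1$. For $d=2$,

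$$\mathbb E\frac1V=\sum_{j\ge1}\frac4{2^j(2^j+1)}\le4\Big(\frac16+\frac1{20}+\frac1{48}\Big)<1.$$

In both cases, for $0\le x\le1$, Jensen's inequality gives

$$\mathbb E\ln(1-x+xV)-\mathbb E\ln V\le\ln\Big((1-x)\,\mathbb E\frac1V+x\Big)\le0. \tag{14}$$

This proves (i).

Now take any coupling and any portfolio, and put $x=\sum_{i\le d}b_i$. Since $\overline W_d\ge0$ by (14), we may assume that $x>0$. With $w_i=db_i/x$, the natural logarithm of the return is $f_x(\sum_iw_iZ_i)$, where

$$f_x(z)=\ln\Big(1-x+x\,\frac{z+d}{2d}\Big)=f_x(0)+\int_0^\infty\frac{\min(z,s)}{(s+D)^2}\,ds,\qquad D=d+\frac{2d(1-x)}x. \tag{15}$$

By (14), $\mathbb Ef_x(T)\le\overline W_d\ln2$.

For an exchangeable coupling we may take all $w_i=1$. Then (5) and Lemma 2 give

$$\mathbb E\min\Big(\sum_iZ_i,\,s\Big)\le\mathbb E\min(T,s) \tag{16}$$

for integers $s$. Both variables are integer valued, so (16) extends to all $s\ge0$ by linear interpolation. Together with (15), this proves (ii).

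In the general case we use (5) for all real $s$. The function $\mathbb E\min(T,s)$ is the linear interpolation of $H_d$ between the integers. The only possible noninteger corner of $H_d$ is $t$, where the slope drops by at most 1. So $H_d(s)-\mathbb E\min(T,s)$ is nonnegative, vanishes outside $(n,n+1)$, and has integral at most $(t-n)(n+1-t)/2\le1/8$. Since $D\ge d$,

$$0\le\int_0^\infty\frac{H_d(s)-\mathbb E\min(T,s)}{(s+D)^2}\,ds\le\frac1{8(n+d)^2}, \tag{17}$$

and the integral is zero if $t$ is an integer. Now (iii) follows from (5), (15) and (17). ∎

Inequality (16) holds for every coupling, exchangeable or not. Thus our total payoff is the largest possible in the increasing concave order, and it is optimal for all nondecreasing concave utilities at once. The error term in (iii) arises only from unequal portfolio weights. For noninteger $t$ we have not determined the exact optimum within this window.

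### 2.5 Portfolio game with many dependent components

The table compares the values of $W_d^*$ reported in [7] with those of $\overline W_d$, evaluated from (13).

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $t$ | 1 | 3 | 5 | 85/11 | 51/5 | 119/9 | 49/3 |
| $W_d^*$ | 0.289 | 0.421 | 0.526 | 0.606 | 0.669 | 0.721 | 0.765 |
| $\overline W_d$ | 0.402 | 0.612 | 0.742 | 0.831 | 0.901 | 0.957 | 1.002 |

For large $d$, write $\ell=\log_2d$ and $N=d\ell$, and let $y_d$ be the fractional part of $\log_2N$. Put $\psi(x)=\min(x,1)+\max(\ln x,0)$, and for $0\le y\le1$ define

$$\Phi(y)=2^y\big(1+(2-y)\ln2\big)-y,\qquad G(y)=\sum_{k\in\mathbb Z}\frac{\psi(2^{k-y})-\ln(1+2^{k-y})}{2^{k-y}}.$$

The series has positive terms and converges uniformly, so $G$ is continuous and bounded away from zero. Its mean is

$$\int_0^1G(y)\,dy=\frac1{\ln2}\int_0^\infty\frac{\psi(x)-\ln(1+x)}{x^2}\,dx=\frac1{\ln2}.$$

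**Theorem 3.** *(i) As $d\to\infty$,*

$$\overline W_d=\log_2\ell-2+\frac{\log_2\ell+\Phi(y_d)}{\ell\ln2}+O\Big(\frac{\ln^2\ell}{\ell^2}\Big).$$

*(ii) Uniformly over all couplings with pairwise independent components, the growth rate of the uniform portfolio is*

$$\overline W_d-\frac{G(y_d)}{\ell\ln2}+O(\ell^{-3/2}).$$

*In particular, this formula holds for $W_d^*$.*

*Proof.* As in [7], we use truncated moments. Let $\mu(x)=\mathbb E\min(X,x)$. For $x=2^{j+y}$, with an integer $j\ge0$ and $0\le y<1$, we have $\mu(x)=j+2^y$ and $\mathbb E\min(X,x)^2\le x(2^{1-y}+2^y)$. Hence, for $x\ge1$,

$$\mathbb P\{X>x\}\le2/x,\qquad0\le\mu(x)-\log_2x\le1,\qquad\mathbb E\min(X,x)^2\le3x. \tag{18}$$

If the total payoff is $S$, then the uniform portfolio has growth rate $\log_2\ell-2+\mathbb E\ln(S/N)/\ln2$. So we have to evaluate $\mathbb E\ln(S/N)$.

For (i), put $\tau=2t+2$. Since $\mu(2s+2)=2g(s)+2$, we have $2(t+d)=d\mu(\tau)$. Apply (15) and (17) with $x=1$, integrate by parts, and substitute $z=2s+2$. This gives

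$$\mathbb E\ln\frac{2(T+d)}N=\ln\frac{\mu(\tau)}\ell+d\int_\tau^\infty\frac{\mathbb P\{X>z\}}{z+2d-2}\,dz+O(d^{-2}).$$

Let $\eta=(\ln\ell)/\ell$. We have $\tau\ge d$ and

$$\tau/d=\mu(\tau)-2+2/d=\ell+\log_2(\tau/d)+O(1),$$

whence $\tau=N(1+O(\eta))$. By (18), $\mu(\tau)=\mu(N)+O(\eta)$ and $\mu(N)/\ell=1+O(\eta)$. Replacing the lower limit of the integral by $N$ and its denominator by $z$ changes the second term by $O(\eta/\ell)$. Therefore

$$\mathbb E\ln\frac{2(T+d)}N=\frac{\mu(N)}\ell-1+d\int_N^\infty\frac{\mathbb P\{X>z\}}z\,dz+O(\eta^2)=d\,\mathbb E\psi(X/N)-1+O(\eta^2). \tag{19}$$

Statement (i) follows, because

$$N\,\mathbb E\psi(X/N)=\lfloor\log_2N\rfloor+\sum_{j\ge1}2^{y_d-j}\big(1+(j-y_d)\ln2\big)=\ell+\log_2\ell+\Phi(y_d).$$

For (ii) we prove that, under pairwise independence,

$$\mathbb E\ln(S/N)=d\,\mathbb E\ln(1+X/N)-1+O(\ell^{-3/2}). \tag{20}$$

This suffices. Indeed, $N\,\mathbb E\{\psi(X/N)-\ln(1+X/N)\}$ is the series $G(y_d)$ without the terms having $2^{k-y_d}\le1/N$, and those terms add up to at most $1/N$. Subtracting (20) from (19) then gives (ii).

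Introduce the notation

$$\xi_i=X_i/N,\qquad\alpha_i=\min(\xi_i,1/\ell),\qquad\beta_i=\xi_i-\alpha_i,\qquad A=\sum_i\alpha_i,\qquad B=\sum_i\beta_i.$$

Then $S/N=A+B$ and $A\ge2/\ell$. Pairwise independence and (18) give $\mathbb E(A-1)^2\le4/\ell^2$. Also by (18),

$$\kappa:=d\,\mathbb E\ln(1+\beta_1)\le\frac2\ell\int_0^\infty\frac{dz}{(z+1/\ell)(1+z)}=O(\eta).$$

Since $\min(B,1)\le\sum_i\min(\beta_i,1)$ and $\min(\beta_i,1)\le\log_2(1+\beta_i)$, we get

$$\mathbb E\min(B,1)^2\le d\,\mathbb E\min(\xi_1,1)^2+(\kappa/\ln2)^2=O(1/\ell).$$

We now make three approximations.

First, consider $\rho=\ln(A+B)-(A-1)-\ln(1+B)$. As a function of $A$, it vanishes at 1 and has derivative $(1-A-B)/(A+B)$. So for $A\ge1/2$,

$$|\rho|\le2(A-1)^2+2|A-1|\min(B,1).$$

The event $A<1/2$ has probability at most $16/\ell^2$, and on it $|\rho|\le1+\ln\ell$. By the Cauchy–Schwarz inequality, $\mathbb E|\rho|=O(\ell^{-3/2})$.

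Second, for $a,b\ge0$,

$$0\le\ln(1+a)+\ln(1+b)-\ln(1+a+b)=\int_0^a\!\!\int_0^b\frac{dx\,dz}{(1+x+z)^2}\le\ln(1+a)\ln(1+b).$$

By induction,

$$0\le\sum_i\ln(1+\beta_i)-\ln(1+B)\le\sum_{i<j}\ln(1+\beta_i)\ln(1+\beta_j).$$

Pairwise independence then gives $\mathbb E\ln(1+B)=\kappa+O(\kappa^2)$.

Third,

$$0\le\alpha_1+\ln(1+\beta_1)-\ln(1+\xi_1)\le\alpha_1\min(\xi_1,1),$$

and $d\,\mathbb E\{\alpha_1\min(\xi_1,1)\}\le3\ell^{-3/2}$ by (18) and the Cauchy–Schwarz inequality.

Together these estimates yield

$$\mathbb E\ln(A+B)=\mathbb EA-1+\kappa+O(\ell^{-3/2})=d\,\mathbb E\ln(1+\xi_1)-1+O(\ell^{-3/2}),$$

which is (20). ∎

The proof also shows that $n\sim\frac12d\log_2d$, so the error term in Theorem 2(iii) is $O((d\log d)^{-2})$.

We can now say how far (3) can be improved as a bound for all couplings. The sequence $y_d$ is dense in $[0,1]$, because $\log_2(d\log_2d)$ tends to infinity with increments tending to zero. Numerically, $\Phi$ ranges from $2.381\ldots$ to $2.389\ldots$. By Theorems 2 and 3, for all large $d$ the constant 4 in (3) can be replaced by any fixed number larger than $\max\Phi=2.389\ldots$, simultaneously for all couplings and all portfolios. With any number smaller than $\max\Phi$, the coupling of Theorem 2 violates the bound for infinitely many $d$.
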